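# Box-TDI cones and abstract networks with no compact linear formulation

Claude

*Autonomous unpublished manuscript*

*Keywords:* Inverse combinatorial optimization; Box-TDI polyhedron; Abstract network; Submodular flow; Extended formulation

**Abstract.** In 1997, Cai and Li reduced the inverse matroid intersection problem, and with it the inverse arborescence problem, to one minimum cost circulation problem of polynomial size. Frank and Murota extended the min–max theory of inverse problems to all integral box-TDI polyhedra. We prove that the reduction has no such extension, even if an arbitrary linear extended formulation may replace the circulation problem. For infinitely many $N$, we construct an explicit abstract network (in the sense of Hoffman) on $N$ elements whose path polyhedron is box-TDI. The non-negative cost-functions that make a specified path a cheapest one form a box-TDI cone of extension complexity $2^{\Omega(N)}$. The order of the exponent is best possible. A cheapest path can be found in linear time, yet every linear relaxation of the path polyhedron with bounded gap has exponential size. It also follows that this polyhedron is not an affine image of any submodular flow polyhedron of dimension $2^{o(N)}$.

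## 1. Introduction

Let $R\subseteq\mathbf R^S$ be a polyhedron and let $x_0\in R$. The cost-functions $w$ for which $x_0$ is a cheapest point of $R$ form a cone, denoted by $W(R,x_0)$. The **inverse problem** asks for a member $w$ of this cone that is nearest to a given cost-function $w_0$. Unless stated otherwise, distance is measured in the $\ell_1$-norm, and the minimum is denoted by $\mu^*(w_0)$.

For arborescences, Hu and Liu [16] gave a strongly polynomial algorithm. Frank and Hajdu [9] found a min–max formula and a greedy algorithm; see also [10]. A more general method is due to Cai and Li [5], who turned the inverse matroid intersection problem into a minimum cost circulation problem. Their method exploits a local phenomenon. A matroid polytope may need exponentially many inequalities even if auxiliary variables are allowed [20], but near any one of its points it is described by a small auxiliary digraph. This remains true for all submodular flow polyhedra (Proposition 2.4). The perfect matching polytope, too, has small local descriptions [22], although it has no small global one [21].

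Frank and Murota [11] proved a min–max formula for inverse problems over an arbitrary integral box-TDI polyhedron, and the algorithmic side of this theory is singled out as a major challenge in [9]. The natural first attempt is to follow Cai and Li. There is some reason for hope, since the affine hull of each face of a box-TDI polyhedron is described by a totally unimodular matrix [6]. If, for cones, these matrices could always be assembled into one system of polynomial size, then the inverse problems of [11] would all have compact linear constraints.

The purpose of this paper is to show that this is impossible. Our main result (Theorem 6.1) provides, for infinitely many $N$, an explicit integral box-TDI polyhedron $R\subseteq \mathbf R^N$ and a vertex $x_0$ such that every extended formulation of the box-TDI cone $W(R,x_0)$ has $2^{\Omega(N)}$ inequalities. Here $R$ is the path polyhedron of an abstract network, the structure introduced by Hoffman [14] in 1974 to generalize the max-flow min-cut theorem. This has two further consequences.

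First, Hoffman's model is exponentially separated from that of Edmonds and Giles [7]. Any submodular flow polyhedron that projects onto $R$ has dimension $2^{\Omega(N)}$, however complicated its submodular function may be (Corollary 6.3). Second, for non-negative costs a cheapest path in our network can be found in linear time, while no linear relaxation of size $2^{o(N)}$ approximates its cost within a constant factor.

These bounds concern a single linear program, and they do not exclude polynomial algorithms. The ellipsoid method applies to inverse problems [1], and the weighted $\ell_1$ inverse problem for our own examples is solved by two circulation problems and a simple test (Proposition 3.4).

The closest earlier result is due to Walter and Weltge [23], who showed that tangent cones of the odd-cut polyhedron have exponential extension complexity. That polyhedron is not box-TDI in general. Lower bounds for matroid polytopes [20] do concern box-TDI polyhedra, but they disappear on passing to tangent cones. We know of no earlier superpolynomial bound, explicit or not, for a box-TDI cone or for the path polyhedron of an abstract network. For stable set polytopes, Göös, Jain and Watson [12] obtained $2^{\Omega(N/\log N)}$, and the recent preprint [25] addresses exponents linear in the dimension. What is new here is the class of polyhedra, and no novelty is claimed for the order of the exponent alone.

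The proof has two parts. In Section 3, we glue two ordinary network cones so that box-integrality survives. In Sections 4 and 5, we place a parity obstruction on an expander inside this construction and prove the lower bound. The use of parity (Tseitin) constraints and their encoding by local states follow [12,13]. Their two-party gadget is replaced by a partially defined one, based on the pentagon, because the gluing requires an invariant that can be checked on pairs of states. Their lower bounds therefore do not apply directly, and we give a self-contained proof. It borrows the random conditioning of Razborov [19], the expander inequality for $\ell_1$-metrics from [17], and Rothvoss's comparison of $1$, $3$ and $k$ violations [21], whose approximate form for matchings is due to Braun and Pokutta [4].

### 1.1. Terminology and notation

The characteristic vector of a set $X$ is $\chi_X$, and $\chi_e:=\chi_{\{e\}}$. For $w\in\mathbf R^S$, let $\tilde w(X):=\sum[w(e):e\in X]$. We write $[k]:=\{1,\dots,k\}$, and $\triangle$ stands for symmetric difference. Random choices are uniform and independent, and $\mathbf E$ denotes expectation.

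An **extended formulation** of a polyhedron $R$ is a system of linear equations and inequalities, possibly with auxiliary variables, whose solution set projects onto $R$. Its **size** is the number of inequalities. The smallest possible size is the **extension complexity** $\operatorname{xc}(R)$. The **tangent cone** $T(R,x_0)$ is the cone generated by $R-x_0$. It is the dual of $W(R,x_0)$, that is, it consists of the vectors having non-negative inner product with every member of $W(R,x_0)$.

A polyhedron is **box-integer** if its intersection with every integral box is integral. A linear system is **box-TDI** if it is totally dual integral after any rational lower and upper bounds are imposed on the variables. A polyhedron is box-TDI if it is described by such a system. For other standard notions we refer to [8].

## 2. Abstract networks, box-TDI cones and extended formulations

### 2.1. Known integrality theorems

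Let $\mathcal P$ be a family of non-empty subsets of $S$, called **paths**, where each path $P$ carries a linear order $\le_P$. The family is an **abstract network** if, whenever $P,Q\in\mathcal P$ and $e\in P\cap Q$, the set
$$\{f\in P:f\le_P e\}\cup\{f\in Q:f\ge_Q e\}$$
includes a member of $\mathcal P$. Its **path polyhedron** is $\operatorname{conv}\{\chi_P:P\in\mathcal P\}+\mathbf R^S_+$. The following theorem is not used in our proofs, but it shows that our examples have the max-flow min-cut property.

**Theorem 2.1** (Hoffman [14]). *In an abstract network with non-negative integer capacities, the maximum number of paths (with repetition) respecting the capacities equals the minimum capacity of a set meeting every path.* ■

We shall verify box-total dual integrality by the next criterion.

**Theorem 2.2** (Chervet, Grappe, Robert [6]). *A rational polyhedral cone is box-TDI if and only if it is box-integer, and in this case its dual cone is also box-integer. An integral polyhedron $R$ is box-TDI if and only if $kR$ is box-integer for every positive integer $k$.* ■

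### 2.2. Known facts on extended formulations

**Lemma 2.3** (Yannakakis [24]; see also [3]). *Suppose that a polyhedron has an extended formulation of size $r$. Let $x_j$ be finitely many of its points, and let $g_ix\ge\gamma_i$ be finitely many inequalities valid for it. Then the matrix $(g_ix_j-\gamma_i)$ is a sum of $r+1$ non-negative matrices of rank at most one.*

**Proof.** By Farkas' lemma, on the solution set of the formulation each function $g_ix-\gamma_i$ equals a non-negative constant plus a non-negative combination of the $r$ slacks. Evaluate this identity at a fixed preimage of each $x_j$. ■

Consider a digraph with $q$ arcs and a submodular function $b$ on the subsets of its nodes. The function may take the value $+\infty$, and it vanishes on the empty set and on the whole node-set. For $x\in \mathbf R^q$, let $\varrho_x(Z)$ and $\delta_x(Z)$ be the sums of $x$ over the arcs entering and leaving $Z$. A **submodular flow polyhedron** is defined by lower and upper bounds on $x$ (possibly infinite) and by the inequalities $\varrho_x(Z)-\delta_x(Z)\le b(Z)$ for all $Z$. Crossing submodular functions define the same non-empty polyhedra, and matroid intersection polytopes are a special case [7,8]. The next standard observation lies behind reductions of the Cai–Li type.

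**Proposition 2.4.** *Every tangent cone of a submodular flow polyhedron in $\mathbf R^q$ has extension complexity at most $4q^2+2q$.*

**Proof.** The sets that are tight at a given point are closed under union and intersection. So are their traces on the set of non-isolated nodes, of which there are at most $2q$. Introduce an auxiliary arc $ij$ between two non-isolated nodes if every trace containing $j$ contains $i$. The traces are then exactly the sets entered by no auxiliary arc.

The tangent cone is defined by at most $2q$ sign constraints and by $\varrho_x(Z)-\delta_x(Z)\le0$ for the traces $Z$. By the feasibility theorem for flows, the latter inequalities hold if and only if some non-negative flow on the auxiliary arcs has the same net inflow as $x$ at every node. ■

## 3. Gluing two networks

### 3.1. The general construction

Let $\Sigma_1,\dots,\Sigma_n$ be disjoint non-empty finite sets, whose elements are called **states**. A **selection** is a set containing exactly one state from each $\Sigma_v$. Suppose that certain ordered pairs of states are declared to be **conflicts**. A pair $(U,U')$ of selections is **conflict-free** if $U\times U'$ contains no conflict. An **invariant** is a function $\pi$ from the selections to $\{0,1\}$ such that
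$$\pi(U)=\pi(U')\quad\text{whenever }(U,U')\text{ is conflict-free.}\tag{3.1}$$

Fix an invariant $\pi$. The ground-set $S$ consists of a special element $e_0$ and two copies $\sigma^1,\sigma^2$ of each state $\sigma$. For a set $X$ of states, $X^1$ and $X^2$ denote the corresponding sets of copies. Take two further nodes $s_0,t_0$ and arrange the layers
$$\{s_0\},\ \Sigma_1^1,\dots,\Sigma_n^1,\ \Sigma_1^2,\dots,\Sigma_n^2,\ \{t_0\}$$
in this order. The acyclic digraph $D_1$ on $S\cup\{s_0,t_0\}$ has the following arcs:

- all arcs from each layer to the next, of which those from $\Sigma_n^1$ to $\Sigma_1^2$ are called **middle arcs**;
- a **shortcut** from $\sigma^1$ to $\tau^2$ for every conflict $(\sigma,\tau)$, possibly parallel to a middle arc;
- the arcs $s_0e_0$ and $e_0t_0$.

Let $D_0$ arise from $D_1$ by deleting the middle arcs. We identify an $s_0t_0$-dipath with the ordered set of its inner nodes, and let $\mathcal P_i$ be the family of $s_0t_0$-dipaths of $D_i$ $(i=0,1)$.

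A dipath using a middle arc has the form $P(U,U'):=U^1\cup (U')^2$ for two selections $U,U'$. If $(U,U')$ is not conflict-free, then taking a shortcut shows that $P(U,U')$ includes a member of $\mathcal P_0$. If $(U,U')$ is conflict-free, we call $P(U,U')$ **odd** or **even** according as $\pi(U)=1$ or $\pi(U)=0$. Thus every member of $\mathcal P_1$ is odd, is even, or includes a member of $\mathcal P_0$. Define
$$\mathcal P:=\mathcal P_0\cup\{\text{odd paths}\}.\tag{3.2}$$

**Claim 3.1.** *The family $\mathcal P$ is an abstract network.*

**Proof.** Let $P,Q\in\mathcal P$ and $e\in P\cap Q$. Realize $P$ and $Q$ as dipaths, in $D_0$ whenever possible. Following $P$ up to $e$ and $Q$ afterwards gives a dipath $P'$ of $D_1$. If $P'$ includes a member of $\mathcal P_0$, we are done.

Otherwise $P'=P(U,U')$ for a conflict-free pair, and $P'$ uses a middle arc. If this arc comes from $P$, then $P$ is odd and $U^1\subseteq P$, so $\pi(U)=1$. If it comes from $Q$, then $Q$ is odd and $(U')^2\subseteq Q$, so $\pi(U')=1$. In both cases $P'$ is odd. ■

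### 3.2. Box-total dual integrality

Let $R$ be the path polyhedron of $\mathcal P$. We consider the inverse problem whose input path is $\{e_0\}$. Its cone of feasible cost-functions is
$$W:=W(R,\chi_{e_0})=\{w\in\mathbf R_+^S:\tilde w(P)\ge w(e_0)\text{ for every }P\in\mathcal P\}.\tag{3.3}$$
Define $W_0$ and $W_1$ by the same formula, with $\mathcal P_0$ and $\mathcal P_1$ in place of $\mathcal P$. Then $W_1\subseteq W\subseteq W_0$.

**Lemma 3.2.** *If $w\ge0$, $P$ is an odd path and $Q$ is an even path, then*
$$\tilde w(P)+\tilde w(Q)\ge2\min\{\tilde w(P_0):P_0\in\mathcal P_0\}.\tag{3.4}$$
*Consequently, if $w\in W$ and $\tilde w(P)=w(e_0)$ for some odd path $P$, then $w\in W_1$.*

**Proof.** Let $P=P(U,U')$ and $Q=P(Y,Y')$. Since $\pi(U)\ne\pi(Y')$ and $\pi(Y)\ne\pi(U')$, neither $(U,Y')$ nor $(Y,U')$ is conflict-free. Hence both $P(U,Y')$ and $P(Y,U')$ include members of $\mathcal P_0$. Their total cost is $\tilde w(P)+\tilde w(Q)$, which proves (3.4).

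Under the hypothesis of the second statement, (3.4) gives $\tilde w(Q)\ge w(e_0)$ for every even path $Q$. Every other member of $\mathcal P_1$ includes a member of $\mathcal P$, so $w\in W_1$. ■

**Theorem 3.3.** *For every conflict relation and every invariant, the cone $W$ and the integral polyhedron $R$ are box-TDI.*

**Proof.** We first show that $W_i$ is box-integer for $i=0,1$. Delete $e_0$ from $D_i$ and split each node $e\in S-e_0$ into an arc of length $w(e)$. Give the old arcs length $0$, and add an arc $t_0s_0$ of length $-w(e_0)$. Every directed cycle uses the new arc. Hence a vector $w\ge0$ belongs to $W_i$ if and only if there is no negative cycle, that is, if and only if there is a feasible potential.

Regard both the potential and $w$ as variables. The matrix of the potential inequalities is the arc-node incidence matrix of a digraph together with signed unit columns, so it is totally unimodular. After integral bounds are imposed on $w$, the solution set is an integral polyhedron, and so is its projection to $w$. Therefore $W_i$ is box-integer.

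Now let $B$ be an integral box and let $w$ be a vertex of $W\cap B$. If no odd path gives equality in (3.3), then $W\cap B$ and $W_0\cap B$ coincide near $w$, and $w$ is a vertex of $W_0\cap B$. Otherwise $w\in W_1$ by Lemma 3.2, and $w$ is a vertex of the smaller polytope $W_1\cap B$. In both cases $w$ is integral. By Theorem 2.2, $W$ is box-TDI and its dual cone $T:=T(R,\chi_{e_0})$ is box-integer.

We claim that
$$R=\{x\in\chi_{e_0}+T:x(e_0)\ge0\}.\tag{3.5}$$
Only the inclusion $\supseteq$ needs proof. The cone $T$ is generated by the unit vectors and the vectors $\chi_P-\chi_{e_0}$. So a point $x$ of the right-hand side satisfies
$$x\ge(1-\Lambda)\chi_{e_0}+\sum\lambda_P\chi_P,$$
where the sum is over the paths $P\in\mathcal P$ other than $\{e_0\}$, $\lambda_P\ge0$, and $\Lambda=\sum\lambda_P$. If $\Lambda\le1$, then $x\in R$. If $\Lambda>1$, then $x(e_0)\ge0$ gives $x\ge\sum(\lambda_P/\Lambda)\chi_P$, since none of these paths contains $e_0$. Again $x\in R$.

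By (3.5), $kR=\{x\in k\chi_{e_0}+T:x(e_0)\ge0\}$ is box-integer for every positive integer $k$. Theorem 2.2 completes the proof. ■

### 3.3. Simple algorithms

**Proposition 3.4.** *(a) Let $w\ge0$, and let $P_i$ be a cheapest member of $\mathcal P_i$ $(i=0,1)$. If $P_1$ is odd, it is a cheapest member of $\mathcal P$. Otherwise $P_0$ is.*

*(b) Suppose that a convex function $\Phi$ attains its minimum over $W_0$ at $w'$ and over $W_1$ at $w''$. If $w'\in W$, then $w'$ minimizes $\Phi$ over $W$. Otherwise $w''$ does.*

**Proof.** (a) The statement is clear if $P_1$ is odd or includes a member of $\mathcal P_0$. If $P_1$ is even, then (3.4) gives $2\tilde w(P)\ge\tilde w(P)+\tilde w(P_1)\ge2\tilde w(P_0)$ for every odd path $P$.

(b) The first case is clear. Suppose that $w'\notin W$, and let $w\in W$. The segment from $w$ to $w'$ lies in $W_0$. Hence some odd path gives equality in (3.3) at the last point $\bar w$ of the segment that belongs to $W$. By Lemma 3.2, $\bar w\in W_1$. Therefore $\Phi(w'')\le\Phi(\bar w)\le\max\{\Phi(w),\Phi(w')\}=\Phi(w)$. ■

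Part (a) decides whether $w'\in W$. When $\Phi$ is a weighted $\ell_1$-distance, the potential description shows that minimizing over $W_i$ is the dual of a minimum cost circulation problem. The unweighted problem is simpler still. For $w_0\ge 0$,
$$\mu^*(w_0)=\max\{w_0(e_0)-\tilde w_0(P):P\in\mathcal P\}.\tag{3.6}$$
Indeed, each difference on the right is a lower bound for the total change, and lowering the cost of $e_0$ by the largest difference gives a member of $W$.

**Remark 3.5.** The construction already shows that there are doubly exponentially many box-TDI cones. Let $|\Sigma_v|=2$ for every $v$, and let the conflicts be the pairs of distinct states from the same $\Sigma_v$. Then $(U,U')$ is conflict-free exactly when $U=U'$, so every function $\pi$ is an invariant. The vector $\chi_{S-P(U,U)}$ belongs to $W$ exactly when $\pi(U)=0$. We obtain $2^{2^n}$ distinct box-TDI cones in dimension $4n+1$.

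## 4. A specific network from an expander

Fix constants $d$ and $h>0$. Let $H=(V,E)$ be a loopless $d$-regular graph with $V=[n]$ and $m=dn/2$ edges such that
$$\text{at least }h\min\{|X|,n-|X|\}\text{ edges join }X\text{ and }V-X,\text{ for every }X\subseteq V.\tag{4.1}$$
Explicit infinite families of such graphs are known. For instance, the $6$-regular Ramanujan graphs of [18] satisfy (4.1) with $h=3/4$; see [15]. All constants below depend only on $d$ and $h$.

Let $E(v)$ be the set of edges incident with $v$. For $a\in\mathbf Z_2^V$, let $|a|$ be the number of its non-zero components, and call $a$ **odd** or **even** according to the parity of $|a|$. For $z\in\{0,1\}^E$, define the even vector $\partial z\in\mathbf Z_2^V$ by $\partial z(v):=\tilde z(E(v))\bmod2$. We abbreviate $\partial\chi_e$ to $\partial e$.

### 4.1. States, conflicts and the invariant

Regard $\mathbf Z_5$ as the node-set of a pentagon, and let $\operatorname{dist}(i,j)\in\{0,1,2\}$ be the distance in it. Two steps in a pentagon lead to distance $0$ or $2$. Hence
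$$\operatorname{dist}(i,l)\equiv\operatorname{dist}(i,j)+\operatorname{dist}(j,l)\pmod2\quad\text{if }\operatorname{dist}(i,j)\le 1\text{ and }\operatorname{dist}(j,l)\le1.\tag{4.2}$$

For $v\in V$, let $\Sigma_v$ consist of the triples $(v,\xi,a)$ with $\xi:E(v)\to\mathbf Z_5$ and $a\in\mathbf Z_2$. The states $(u,\xi,a)$ and $(v,\xi',a')$ form a conflict if at least one of the following holds.

**(C1)** $\operatorname{dist}(\xi(e),\xi'(e))=2$ for some $e\in E(u)\cap E(v)$, where $u=v$ is allowed.

**(C2)** $u=v$ and $a+a'\not\equiv\sum[\operatorname{dist}(\xi(e),\xi'(e)):e\in E(v)]\pmod 2$.

For a selection $U=\{(v,\xi_v,a_v):v\in V\}$, let
$$\pi(U):=\Big(\sum_{v\in V}a_v+\sum_{e=uv\in E}\operatorname{dist}(\xi_u(e),\xi_v(e))\Big)\bmod 2.\tag{4.3}$$

**Claim 4.1.** *The function $\pi$ is an invariant.*

**Proof.** Let $(U,U')$ be conflict-free, with primes marking the data of $U'$. For an edge $e=uv$, put $i=\xi_u(e)$, $j=\xi_v(e)$, $i'=\xi'_u(e)$ and $j'=\xi'_v(e)$. As (C1) does not occur, each of $i,j$ is within distance $1$ of each of $i',j'$. By (4.2), modulo $2$ we have
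$$\operatorname{dist}(i,j)\equiv\operatorname{dist}(i,i')+\operatorname{dist}(i',j),\qquad \operatorname{dist}(i',j')\equiv\operatorname{dist}(i',j)+\operatorname{dist}(j,j').$$
Therefore
$$\operatorname{dist}(i,j)+\operatorname{dist}(i',j')\equiv\operatorname{dist}(i,i')+\operatorname{dist}(j,j').$$
Sum this over all edges. As (C2) does not occur, the right-hand sides add up to $\sum_v(a_v+a'_v)$ modulo $2$. Hence $\pi(U)=\pi(U')$. ■

From now on, $\mathcal P$, $R$ and $W$ refer to this instance of the construction of Section 3. The ground-set has $N=4\cdot5^dn+1$ elements. Conflicts occur only between states of equal or adjacent nodes of $H$, so $D_1$ has $O(N)$ arcs.

### 4.2. Special paths and cuts

For $x\in\mathbf Z_5^E$ and odd $a\in\mathbf Z_2^V$, consider the selection $U=\{(v,x|_{E(v)},a(v)):v\in V\}$. The pair $(U,U)$ is conflict-free and $\pi(U)=1$. Hence $P_{x,a}:=P(U,U)$ belongs to $\mathcal P$.

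Next let $y\in\mathbf Z_5^E$ and let $b\in\mathbf Z_2^V$ be even. We say that $(y,b)$ **admits** the state $(v,\xi,a')$ if there is a function $\zeta:E(v)\to\{0,1\}$ with
$$\xi(e)=y(e)+\zeta(e)\ \text{ for }e\in E(v),\qquad a'\equiv b(v)+\tilde\zeta(E(v))\pmod 2.$$
Let $K_{y,b}$ consist of $e_0$ and both copies of every state that is not admitted.

**Claim 4.2.** *The set $K_{y,b}$ meets every member of $\mathcal P$. If $x=y+z$ for some $z\in\{0,1\}^E$, then*
$$|P_{x,a}\cap K_{y,b}|=2\,|a+b+\partial z|.\tag{4.4}$$

**Proof.** Consider two admitted states, given by $\zeta$ and $\zeta'$. On a common edge $e$, their values are at distance $|\zeta(e)-\zeta'(e)|$. This is at most $1$ and has the parity of $\zeta(e)+\zeta'(e)$. Hence neither (C1) nor (C2) holds. Every member of $\mathcal P_0$ other than $\{e_0\}$ uses a shortcut, so $K_{y,b}$ meets every member of $\mathcal P_0$.

For a selection $U$ of admitted states, given by functions $\zeta_v$, formula (4.3) yields
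$$\pi(U)\equiv\sum_v b(v)+2\sum_{e=uv}(\zeta_u(e)+\zeta_v(e))\equiv0\pmod 2.$$
So $K_{y,b}$ meets every odd path as well.

If $x=y+z$, the state $(v,x|_{E(v)},a(v))$ is admitted exactly when $a(v)=b(v)+\partial z(v)$. The path $P_{x,a}$ contains both copies of this state, and (4.4) follows. ■

## 5. Lower bound on the non-negative rank

Throughout this section, $A$ and $A_i$ denote functions of a pair $(x,a)$ with $x\in\mathbf Z_5^E$ and $a$ odd. Likewise, $B$ and $B_i$ denote functions of a pair $(y,b)$ with $y\in\mathbf Z_5^E$ and $b$ even. Our aim is the following.

**Theorem 5.1.** *There is a constant $c>0$ with the following property. Let $0<\varepsilon\le1$, and let $A_i,B_i$ $(i\in[r])$ be non-negative functions. Suppose that $\sum_iA_i(x,a)B_i(y,b)$ never exceeds $2n$, and that it equals $2|a+b+\partial z|-\varepsilon$ whenever $x=y+z$ with $z\in\{0,1\}^E$. Then*
$$r\ge c\,\varepsilon^4n^{-1}\exp(c\,\varepsilon^8n).$$

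The proof rests on the fact that the value $6-\varepsilon$ at three violated parity conditions exceeds three times the value $2-\varepsilon$ at one. We show that a single product $A\cdot B$ essentially cannot behave in this way unless its contribution is exponentially small or grows quadratically with the number of violations.

### 5.1. Shifting by two random nodes

Fix functions $A$ and $B$ with values in $[0,1]$. For $F\subseteq E$ and $z\in\{0,1\}^E$, let $z_F$ agree with $z$ on $F$ and vanish elsewhere, and let $z_{\bar F}:=z-z_F$. For $\theta\in\mathbf Z_5^E$, odd $a$ and even $b$, define
$$\alpha(\theta,F,a):=\mathbf E_z\,A(\theta+z_F,\ a+\partial z_F),\qquad \beta(\theta,F,b):=\mathbf E_z\,B(\theta-z_{\bar F},\ b+\partial z_{\bar F}).\tag{5.1}$$

A **configuration** is a triple $\gamma=(\theta,F,a)$ with $a$ odd. For even $t\in\mathbf Z_2^V$, let $\gamma+t:=(\theta,F,a+t)$. For odd $s\in\mathbf Z_2^V$, we associate with $\gamma$ the plane rectangle
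$$\Omega_s(\gamma):=[0,\alpha(\theta,F,a)]\times[0,\beta(\theta,F,a+s)].$$
As $z_F$ and $z_{\bar F}$ are independent, its area is $\mathbf E_z f_{s,\gamma}(z)$, where
$$f_{s,\gamma}(z):=A(\theta+z_F,\ a+\partial z_F)\,B(\theta-z_{\bar F},\ a+s+\partial z_{\bar F}).\tag{5.2}$$
Finally, let
$$p(s):=\mathbf E_\gamma\operatorname{area}\Omega_s(\gamma),\qquad \Delta_s(t):=\mathbf E_\gamma\operatorname{area}\big(\Omega_s(\gamma)\,\triangle\,\Omega_s(\gamma+t)\big).$$
Since $\gamma+t$ is again a uniformly random configuration, the triangle inequality gives
$$\Delta_s(t+t')\le\Delta_s(t)+\Delta_s(t').\tag{5.3}$$

**Lemma 5.2.** *Let $\kappa:=20d/h$. For every odd $s$ and every $\lambda>0$, two random nodes $u,v\in V$ satisfy*
$$\mathbf E_{u,v}\,\Delta_s(\chi_u+\chi_v)\le\kappa\big(\lambda\,p(s)+\exp(-\lambda^2m/2)\big).$$

**Proof.** We omit the index $s$ from $\Omega$ and $f$. We first bound the effect of shifting by the two ends of an edge.

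For $e\in E$ and $i\in\{0,1\}$, let $\Omega(\gamma\,|\,e,i)$ be the rectangle obtained when both expectations in (5.1) are conditioned on $z(e)=i$. The bit $z(e)$ influences only one of the two side lengths, so one of $\Omega(\gamma)$ and $\Omega(\gamma\,|\,e,i)$ includes the other. The area of their symmetric difference is therefore
$$\iota(\gamma,e):=\big|\mathbf E_z[f_\gamma\mid z(e)=i]-\mathbf E_zf_\gamma\big|=\big|\mathbf E_z[(-1)^{z(e)}f_\gamma(z)]\big|,$$
which does not depend on $i$.

Fix $\gamma$. For a suitable choice of signs, the function $Y(z):=\frac1m\sum_e\pm(-1)^{z(e)}$ satisfies $\mathbf E_e\,\iota(\gamma,e)=\mathbf E_z[Yf_\gamma]$. We have $Y\le1$ and $0\le f_\gamma\le1$. By Hoeffding's inequality, $Y>\lambda$ has probability at most $\exp(-\lambda^2m/2)$. Hence
$$\mathbf E_e\,\iota(\gamma,e)\le\lambda\operatorname{area}\Omega(\gamma)+\exp(-\lambda^2m/2).\tag{5.4}$$

For an edge $e$, define a map on configurations by
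$$\Gamma_e(\theta,F,a):=\begin{cases}(\theta,\ F+e,\ a)&\text{if }e\notin F,\\ (\theta+\chi_e,\ F-e,\ a+\partial e)&\text{if }e\in F.\end{cases}$$
Two applications of $\Gamma_e$ add $\chi_e$ to $\theta$ and $\partial e$ to $a$, and leave $F$ unchanged. In particular, $\Gamma_e$ is a permutation. As $5\chi_e=0$ in $\mathbf Z_5^E$ while $5\,\partial e=\partial e$ in $\mathbf Z_2^V$, we get
$$\Gamma_e^{10}(\gamma)=\gamma+\partial e.\tag{5.5}$$

Put $i=0$ if $e\notin F$, and $i=1$ if $e\in F$. We claim that $\Omega(\gamma\,|\,e,i)=\Omega(\Gamma_e\gamma\,|\,e,i)$. In the first case, moving $e$ into $F$ changes neither $z_F$ nor $z_{\bar F}$, because $z(e)=0$. In the second case, moving $e$ out of $F$ subtracts $\chi_e$ from $z_F$ and adds it to $z_{\bar F}$. The changes of $\theta$ and $a$ cancel this in all four arguments in (5.2). The claim follows, and it implies
$$\operatorname{area}\big(\Omega(\gamma)\triangle\Omega(\Gamma_e\gamma)\big)\le\iota(\gamma,e)+\iota(\Gamma_e\gamma,e).$$
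Apply this to each of the ten steps in (5.5) and average over $\gamma$. We obtain $\Delta_s(\partial e)\le20\,\mathbf E_\gamma\,\iota(\gamma,e)$. By (5.4),
$$\mathbf E_e\,\Delta_s(\partial e)\le20\big(\lambda\,p(s)+\exp(-\lambda^2m/2)\big).\tag{5.6}$$

It remains to pass from edges to arbitrary pairs. Fix $v_0\in V$ and put $\Omega^v(\gamma):=\Omega(\gamma+\chi_v+\chi_{v_0})$. Then
$$\Delta_s(\chi_u+\chi_v)=\mathbf E_\gamma\operatorname{area}\big(\Omega^u(\gamma)\triangle\Omega^v(\gamma)\big).$$
For a configuration $\gamma$ and a point of the unit square, let $X$ be the set of nodes $v$ for which $\Omega^v(\gamma)$ contains the point. The probability that $X$ separates two random nodes is
$$\frac{2|X|(n-|X|)}{n^2}\le\frac{2\min\{|X|,n-|X|\}}{n}.$$
By (4.1) and $m=dn/2$, this is at most $d/h$ times the probability that $X$ separates the ends of a random edge. Integrating over the point and averaging over $\gamma$ gives
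$$\mathbf E_{u,v}\,\Delta_s(\chi_u+\chi_v)\le\frac dh\,\mathbf E_e\,\Delta_s(\partial e).$$
Together with (5.6), this proves the lemma. ■

### 5.2. One, three and many violations

For odd $j$, let $p_j$ be the expectation of $p(\chi_{v_1}+\dots+\chi_{v_j})$ for independent random nodes $v_1,\dots,v_j$. The counting of triples in the next proof is modelled on [21].

**Lemma 5.3.** *For every odd $k\ge5$, $0<\eta<1$ and $\lambda>0$,*
$$p_3\le\frac1{1-\eta}\Big(3p_1+\frac{18\,p_k}{(k-1)(k-2)}\Big)+\frac{\kappa k^2}{\eta}\big(\lambda\,p_3+\exp(-\lambda^2m/2)\big).\tag{5.7}$$

**Proof.** Choose random nodes $v_1,\dots,v_k$ and a random configuration $\gamma=(\theta,F,a)$. For $I\subseteq[k]$, let $s_I:=\sum_{i\in I}\chi_{v_i}\in\mathbf Z_2^V$. Write $\alpha_I:=\alpha(\theta,F,a+s_I)$ if $|I|$ is even, and $\beta_J:=\beta(\theta,F,a+s_J)$ if $|J|$ is odd. Given the nodes, $a+s_I$ is a uniformly random odd vector. Since $s_I+s_J=s_{I\triangle J}$, we have
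$$\mathbf E[\alpha_I\beta_J]=p_{|I\triangle J|}.\tag{5.8}$$

Define the **weight** of a triple $J\subseteq[k]$ to be $\alpha_\emptyset\beta_J$. By (5.8), the expected weight of a random triple is $p_3$. Call a pair $I\subseteq[k]$ **safe** if $\alpha_I\ge(1-\eta)\alpha_\emptyset$. Call a triple $J$ **good** if every pair disjoint from $J$ is safe and $\beta_{[k]}\ge(1-\eta)\beta_J$. We bound the contributions of three kinds of triples to $p_3$.

*Triples that are not good.* Fix $J$ and put $s=s_J$. The weight of $J$ is the area of $\Omega_s(\gamma)$. For a pair $I$ disjoint from $J$, the rectangle $\Omega_s(\gamma+s_I)$ has width $\alpha_I$. The rectangle $\Omega_s(\gamma+s_{[k]-J})$ has height $\beta_{[k]}$. If $J$ is not good, one of these rectangles misses at least an $\eta$-fraction of $\Omega_s(\gamma)$. Hence the contribution is at most
$$\frac1\eta\,\mathbf E\Big[\sum_I\Delta_{s_J}(s_I)+\Delta_{s_J}(s_{[k]-J})\Big],$$
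where $I$ runs over the pairs disjoint from $J$.

Split $[k]-J$ into pairs and apply (5.3) to the last term. This leaves at most $k^2$ terms of the form $\Delta_{s_J}(s_I)$. In each of them, the two nodes indexed by $I$ are independent of $s_J$. By Lemma 5.2, the contribution is at most the last term of (5.7).

*Good triples that include a safe pair.* If $I\subset J$ is safe, the weight of $J$ is at most $\alpha_I\beta_J/(1-\eta)$. A triple includes three pairs, so by (5.8) the contribution is at most $3p_1/(1-\eta)$.

*Good triples that include no safe pair.* Any two such triples $J,J'$ have at least two common elements. Otherwise $J$ would include a pair disjoint from $J'$, and that pair would be safe. Hence, for every outcome of the random choices, there are at most $1+3(k-3)\le3k$ triples of this kind. Each has weight at most $\alpha_\emptyset\beta_{[k]}/(1-\eta)$. By (5.8), the contribution is at most
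$$\frac{3k}{\binom k3}\cdot\frac{p_k}{1-\eta}=\frac{18\,p_k}{(1-\eta)(k-1)(k-2)}.$$

Adding the three bounds gives (5.7). ■

**Proof of Theorem 5.1.** Clearly $r\ge1$. If $n<24/\varepsilon$, the asserted bound is less than $1$ for small $c$, so assume that $n\ge24/\varepsilon$.

Discard the terms that vanish identically, and let $\nu_i:=\max A_i\cdot\max B_i$. By hypothesis, $\nu_i\le2n$. Let $p^{(i)}(s)$ and $p^{(i)}_j$ be the quantities defined above for the functions $A_i/\max A_i$ and $B_i/\max B_i$.

In (5.2), the first arguments of $A$ and $B$ differ by $z$, and the second arguments add up to $s+\partial z$. The hypothesis therefore gives
$$\sum_i\nu_i\,p^{(i)}(s)=2|s|-\varepsilon\quad\text{for every odd }s.$$
Put $M_j:=\sum_i\nu_ip_j^{(i)}$. Three random nodes are distinct with probability at least $1-3/n$, and hence
$$M_1=2-\varepsilon,\qquad 6\ge M_3\ge6-\varepsilon-\frac{12}n\ge6-\frac{3\varepsilon}2,\qquad M_k\le2k.$$

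Let $k$ be the smallest odd integer with $k\ge100/\varepsilon$, and put
$$\eta:=\frac{\varepsilon}{24},\qquad\lambda:=\frac{\eta^2}{\kappa k^2}.$$
The coefficient of $p_3$ on the right of (5.7) is then $\eta$. Sum the inequalities (5.7) with multipliers $\nu_i$, move this term to the left, and multiply by $1-\eta$. Using $(k-1)(k-2)\ge k(k-3)$ and $\sum_i\nu_i\le 2nr$, we get
$$(1-\eta)^2M_3\le3M_1+\frac{36}{k-3}+2nr\,\frac{\kappa k^2}{\eta}\exp(-\lambda^2m/2).$$
The left-hand side is at least $M_3-12\eta\ge6-2\varepsilon$. The first two terms on the right add up to at most $6-3\varepsilon+\varepsilon/2$. So the last term is at least $\varepsilon/2$, that is,
$$r\ge\frac{\varepsilon\eta}{4\kappa k^2n}\exp(\lambda^2m/2).$$
Since $k\le102/\varepsilon$, both $\varepsilon\eta/k^2$ and $\lambda$ are at least a positive constant times $\varepsilon^4$. As $m=dn/2$, the theorem follows. ■

## 6. The inverse problem has no compact formulation

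### 6.1. Main theorem and consequences

We say that a polyhedron $R'\supseteq R$ is a **relaxation with gap at most $1/\varepsilon$** if
$$\min\{wx:x\in R'\}\ge\varepsilon\min\{wx:x\in R\}\quad\text{for every }w\ge0.$$

**Theorem 6.1.** *Let $H$ range over loopless $d$-regular graphs satisfying (4.1), with $d$ and $h$ fixed. Let $\mathcal P$ be the abstract network of Section 4, on $N=4\cdot5^dn+1$ elements, and let $R$ be its path polyhedron. Put $W=W(R,\chi_{e_0})$ and $T=T(R,\chi_{e_0})$.*

*(A) The integral polyhedron $R$ and the cones $W$ and $T$ are box-TDI. For non-negative costs, a cheapest member of $\mathcal P$ and an optimal solution to the $\ell_1$ inverse problem with input path $\{e_0\}$ can be computed with $O(N)$ arithmetic operations.*

*(B) Each of $W$, $T$ and $R$ has extension complexity $2^{\Omega(N)}$.*

*(C) There is a constant $c>0$ such that, for every $0<\varepsilon\le1$, every relaxation $R'$ of $R$ with gap at most $1/\varepsilon$ satisfies*
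$$\operatorname{xc}(R')\ge c\,\varepsilon^4N^{-1}\exp(c\,\varepsilon^8N)-1.$$

**Proof.** The first statement of (A) follows from Claim 4.1 and Theorems 3.3 and 2.2. The digraphs $D_0$ and $D_1$ are acyclic and have $O(N)$ arcs, and one can test in $O(N)$ steps whether a dipath is odd. So Proposition 3.4(a) and (3.6) give the second statement.

For $0<\varepsilon\le1$, let $M^\varepsilon$ be the matrix with entries
$$|P_{x,a}\cap K_{y,b}|-\varepsilon.$$
Its entries are at most $|P_{x,a}|=2n$. By (4.4) and Theorem 5.1, any expression of $M^\varepsilon$ as a sum of non-negative rank-one matrices has at least $c\,\varepsilon^4n^{-1}\exp(c\,\varepsilon^8n)$ terms. As $N=\Theta(n)$, it suffices to obtain $M^\varepsilon$ or its transpose as the matrix in Lemma 2.3 for each of the polyhedra concerned. We use throughout that $K_{y,b}$ contains $e_0$ and meets every member of $\mathcal P$ (Claim 4.2).

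The cone $W$ contains the points $\chi_{K_{y,b}}$, and the inequalities $\tilde w(P_{x,a})-w(e_0)\ge0$ are valid for it. The resulting matrix is $M^1$.

The cone $T$ contains the points $\chi_{P_{x,a}}-\chi_{e_0}$, and all its points have non-negative inner product with $\chi_{K_{y,b}}$. The resulting matrix is the transpose of $M^1$.

A relaxation $R'$ with gap at most $1/\varepsilon$ contains the points $\chi_{P_{x,a}}$, and all its points have inner product at least $\varepsilon$ with $\chi_{K_{y,b}}$. The resulting matrix is the transpose of $M^\varepsilon$. This proves (C), and the case $R'=R$, $\varepsilon=1$ completes the proof of (B). ■

The order of the exponent in (B) cannot be improved for box-TDI cones. Indeed, the dual of a box-TDI cone in $\mathbf R^N$ is box-integer, and hence generated by $\{0,\pm1\}$-vectors. So the cone itself is described by at most $3^N$ inequalities. By (C), relaxations of $R$ with bounded gap have size $2^{\Omega(N)}$, and those of polynomial size have gap $\Omega((N/\log N)^{1/8})$.

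We now make precise which reductions of the inverse problem are excluded.

**Corollary 6.2.** *Consider the inverse problem for $R$ and $\chi_{e_0}$. Suppose that, for every $w_0\ge0$, the value $\mu^*(w_0)$ is the sum of an affine function $\ell(w_0)$ and the optimum of a linear program. Assume that the program has a fixed constraint matrix, with $r$ inequalities and any number of equations, and that it is of one of the following types:*

*(i) a minimization problem with a fixed objective, whose right-hand side depends affinely on $w_0$;*

*(ii) a maximization problem with a fixed right-hand side, whose objective depends affinely on $w_0$.*

*Then $r=2^{\Omega(N)}$.*

**Proof.** The dual of a program of type (ii) is a program of type (i) with $r$ inequalities, so we may assume type (i). A vector $w\ge0$ belongs to $W$ if and only if $\mu^*(w)\le0$. This holds if and only if the program for $w$ has a feasible solution of value at most $-\ell(w)$. Regarding $w$ as a variable, we obtain an extended formulation of $W$ of size $r+N+1$. Now apply Theorem 6.1(B). ■

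Up to a change of sign, type (ii) includes every minimum cost circulation problem on a fixed capacitated digraph whose arc costs depend affinely on $w_0$. The proof uses only that $\mu^*$ is non-negative and vanishes exactly on $W$, so it applies to any other norm as well.

**Corollary 6.3.** *If $R$ is an affine image of a submodular flow polyhedron in $\mathbf R^q$, then $q=2^{\Omega(N)}$.*

**Proof.** Choose a point of the submodular flow polyhedron that is mapped to $\chi_{e_0}$. The linear part of the map sends the tangent cone at this point onto $T$. By Proposition 2.4, $\operatorname{xc}(T)\le4q^2+2q$, and Theorem 6.1(B) applies. ■

**Remark 6.4.** A new one-element solution $\{e_0\}$ can be added to any family of sets, and the resulting inverse problem then contains the original optimization problem. In general this step destroys box-total dual integrality. For example, add $\{e_0\}$ to the three spanning trees of a triangle. The section $w(e_0)=1$ of the cone (3.3) then has the vertex $(\frac12,\frac12,\frac12)$. For this reason, lower bounds for matroid polytopes do not carry over to box-TDI cones in this way. Theorem 3.3 supplies a class in which the step is harmless.

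**Remark 6.5.** Let $W'$ be the cone obtained by using the even paths instead of the odd ones in (3.2). Lemma 3.2 gives $W\cup W'=W_0$, and clearly $W\cap W'=W_1$. In the example of Section 4, the cones $W$ and $W'$ differ only by a permutation of the coordinates: flip the $\mathbf Z_2$-component of every state of one node of $H$. Thus two congruent box-TDI cones of exponential extension complexity can have a union and an intersection that both have network formulations of linear size. A related phenomenon, concerning Minkowski differences of polytopes, was found by Black, Hertrich, Kober and Loho [2].

**Remark 6.6.** Our lower bounds are for linear formulations only. We do not know whether the cone $W$ of Theorem 6.1 has a semidefinite formulation of polynomial size.

## References

[1] R.K. Ahuja, J.B. Orlin, Inverse optimization, Oper. Res. 49 (2001) 771–783.

[2] A.E. Black, C. Hertrich, S. Kober, G. Loho, Two linear programs are better than one, arXiv:2610.15909, 2026.

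[3] G. Braun, S. Fiorini, S. Pokutta, D. Steurer, Approximation limits of linear programs (beyond hierarchies), Math. Oper. Res. 40 (2015) 756–772.

[4] G. Braun, S. Pokutta, The matching problem has no fully polynomial size linear programming relaxation schemes, IEEE Trans. Inform. Theory 61 (2015) 5754–5764.

[5] M.-C. Cai, Y.-J. Li, Inverse matroid intersection problem, Math. Methods Oper. Res. 45 (1997) 235–243.

[6] P. Chervet, R. Grappe, L.-H. Robert, Box-total dual integrality, box-integrality, and equimodular matrices, Math. Program. 188 (2021) 319–349. Preliminary version: arXiv:1804.08977.

[7] J. Edmonds, R. Giles, A min-max relation for submodular functions on graphs, Ann. Discrete Math. 1 (1977) 185–204.

[8] A. Frank, Connections in Combinatorial Optimization, Oxford University Press, 2011.

[9] A. Frank, G. Hajdu, A simple algorithm and min–max formula for the inverse arborescence problem, Discrete Appl. Math. 295 (2021) 85–93.

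[10] A. Frank, H.S. Horváth, A simplified min-max formula for the inverse arborescence problem, arXiv:2608.02496, 2026.

[11] A. Frank, K. Murota, A discrete convex min-max formula for box-TDI polyhedra, Math. Oper. Res. 47 (2022) 1026–1047.

[12] M. Göös, R. Jain, T. Watson, Extension complexity of independent set polytopes, SIAM J. Comput. 47 (2018) 241–269.

[13] M. Göös, T. Pitassi, Communication lower bounds via critical block sensitivity, SIAM J. Comput. 47 (2018) 1778–1806.

[14] A.J. Hoffman, A generalization of max flow–min cut, Math. Program. 6 (1974) 352–359.

[15] S. Hoory, N. Linial, A. Wigderson, Expander graphs and their applications, Bull. Amer. Math. Soc. 43 (2006) 439–561.

[16] Z. Hu, Z. Liu, A strongly polynomial algorithm for the inverse shortest arborescence problem, Discrete Appl. Math. 82 (1998) 135–154.

[17] N. Linial, E. London, Y. Rabinovich, The geometry of graphs and some of its algorithmic applications, Combinatorica 15 (1995) 215–245.

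[18] A. Lubotzky, R. Phillips, P. Sarnak, Ramanujan graphs, Combinatorica 8 (1988) 261–277.

[19] A.A. Razborov, On the distributional complexity of disjointness, Theoret. Comput. Sci. 106 (1992) 385–390.

[20] T. Rothvoss, Some 0/1 polytopes need exponential size extended formulations, Math. Program. 142 (2013) 255–268.

[21] T. Rothvoss, The matching polytope has exponential extension complexity, J. ACM 64 (2017), Article 41.

[22] P. Ventura, F. Eisenbrand, A compact linear program for testing optimality of perfect matchings, Oper. Res. Lett. 31 (2003) 429–434.

[23] M. Walter, S. Weltge, Extended formulations for radial cones, Oper. Res. Lett. 47 (2019) 458–463.

[24] M. Yannakakis, Expressing combinatorial optimization problems by linear programs, J. Comput. System Sci. 43 (1991) 441–466.

[25] Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence, preprint, arXiv:2612.35578, 2026.
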